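\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theo}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{defi}{Definition}
\newtheorem{ass}{Assumption}
\newtheorem{exa}{Example}
\numberwithin{equation}{section}
\newcommand{\HS}{\mathrm{HS}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\pa}{\mathrm{pa}}
\newcommand{\nd}{\mathrm{nd}}

\begin{document}

\begin{center}
{\bf\Large Functional Causal Discovery without Comparable Noise Levels:\\[4pt] Exact Identifiability and Optimal Rates}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
We consider the recovery of a causal ordering among random functions. Li and Tan (2026) showed that this is possible when causes have smaller conditional covariance norms than their effects. Their condition is only sufficient, and changing the unit of one variable can destroy it. We give a necessary and sufficient condition for an arbitrary assumption on the noise covariance operators to identify the ordering in functional additive noise models. If the assumption does not refer to the ordering, a greedy rule based on conditional covariances succeeds whenever any method can. As a consequence, the mixed model of Li and Tan is identifiable under noise of Brownian type with arbitrary unknown levels, even when it is linear and Gaussian. Under their own condition, we obtain the optimal rate $\{\log(p)/n\}^{1/2}$ for $p$ nodes and $n$ subjects, in place of a bound of order at least $pn^{-1/4}$. For curves observed on a grid of mesh $1/m$, with unknown noise variance functions and $\alpha$-H\"older effects, the smallest edge strength at which the ordering can be recovered is of order $\{\log(p)/n\}^{1/2}+m^{1-2\alpha}$.
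\end{abstract}

\noindent\textbf{Keywords:} causal ordering; covariance operator; discretely observed curves; Loewner order; minimax rate.

\section{Introduction}

Brain signals, gene expression profiles and clinical measurements often come as several curves per subject, and one would like to know which curves drive the others. Observational data determine causal directions only under additional assumptions. We ask which assumptions on the noise covariances are enough when nothing is assumed about linearity or Gaussianity.

For scalar variables, a linear model is identified by equal error variances (Peters and B\"uhlmann, 2014) or by variances known up to a common factor (Loh and B\"uhlmann, 2014). Algorithms that sort conditional variances, with extensions to unequal variances and non-linear mechanisms, are due to Ghoshal and Honorio (2018), Chen et al.\ (2019), Park (2020) and Gao et al.\ (2020). Dallakyan and Ni (2024) gave a majorization condition, and Shah et al.\ (2026) replaced the variance by a conditional risk. These are sufficient conditions. They compare noise levels across nodes, and so they depend on the units of measurement (Reisach et al., 2021). Wu and Drton (2023) described the equivalent graphs exactly for linear Gaussian models with blocks of equal variances.

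For random functions, identifiability has been obtained from non-linearity (Lee and Li, 2022), non-Gaussianity (Zhou et al., 2023; Yang et al., 2024) or equal variances (Lan et al., 2024); see Ni (2026) for a survey. The closest work is Li and Tan (2026), who order the nodes by the Hilbert--Schmidt norms of conditional covariance operators. They prove validity under an inequality between these norms, verify it for linear models with equal noise norms, and establish consistency for a fixed number of fully observed curves. They leave a diverging number of nodes and discretization as open questions.

Our first contribution is an exact criterion. Theorem~\ref{th1} decides, for every assumption on the noise covariance operators and the ordering, whether it identifies the ordering. We are not aware of such a criterion for additive noise models even with scalar nodes. Theorem~\ref{th2} gives a greedy rule that works for every identifying assumption not involving the ordering. It reduces to the rule of Li and Tan under equal norms.

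Our second contribution is to show that functional data need no comparison of noise levels when the noise is rougher than the causal effects. In the mixed model of Li and Tan, this is automatic for noise of Brownian type (Corollary~\ref{cor1}). Two earlier ideas are related. Descary and Panaretos (2019) separate the smooth and rough parts of a covariance, and Wahl et al.\ (2023) orient two groups of variables from their internal dependence.

Our third contribution concerns the two open questions. Theorem~\ref{th3} sharpens the consistency theory of Li and Tan to the optimal rate and allows $p$ to grow almost exponentially in $n$, with only four moments. Theorem~\ref{th4} finds the minimax edge strength for discretely observed curves with unknown noise levels.

Section~\ref{s2} treats identifiability. Section~\ref{s3} applies it to the mixed model and defines the estimator. Sections~\ref{s4} and~\ref{s5} give the theory for fully and discretely observed curves, and Section~\ref{s6} discusses limitations. All proofs are in the Supplementary Material that follows.

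\section{Functional Additive Noise Model and Its Exact Identifiability}\label{s2}

\subsection{Model and Notations}

Let $\mathbb G=(\mathbb V,\mathbb E)$ be a directed acyclic graph (DAG) on $\mathbb V=\{1,\dots,p\}$, $p\ge2$. We write $\Pi(\mathbb G)$ for its set of topological orderings, $\pa(k)$ for the parents of $k$, and $\nd(k)$ for the nodes other than $k$ and its descendants. A set $\mathbb S$ is \emph{ancestral} if it contains the parents of its members. A node $k\notin\mathbb S$ is \emph{available} at $\mathbb S$ if $\pa(k)\subseteq\mathbb S$.

The variables take values in $\mathcal H=L^2([0,1])$. Theorems~\ref{th1} and~\ref{th2} hold, with the same proofs, in any separable Hilbert space, including $\mathbb R$. Put $(x\otimes y)u=\langle x,u\rangle y$ and $x^{\otimes2}=x\otimes x$. Let $\mathcal T$ be the set of positive semidefinite trace-class operators on $\mathcal H$. We write $A\preceq B$ if $B-A\in\mathcal T$, and $A\prec B$ if also $A\ne B$. The conditional covariance operator is
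\[
\Gamma_{k\mid\mathbb S}=E\{X_k-E(X_k\mid\mathbf X_{\mathbb S})\}^{\otimes2}.
\]

\begin{defi}
The vector $\mathbf X=(X_1,\dots,X_p)$ follows a functional additive noise model (FANM) with graph $\mathbb G$ if
\[
X_k=f_k+\epsilon_k,\qquad f_k=\mu_k+\sum_{j\in\pa(k)}h_{j,k}(X_j),
\]
where the maps $h_{j,k}$ are measurable, all terms are square integrable, and the $\epsilon_k$ are independent with mean zero. Every edge is required to have positive \emph{strength}
\[
s_{j,k}=E\big\|h_{j,k}(X_j)-E\{h_{j,k}(X_j)\mid\mathbf X_{\pa(j)}\}\big\|^2 .
\]
We denote the covariance operators of $\epsilon_k$ and $f_k$ by $N_k$ and $M_k$, and set $N=(N_1,\dots,N_p)$.
\end{defi}

Positive strength means that an edge transmits some of the parent's own noise. For a bounded linear map, $s_{j,k}=\tr(h_{j,k}N_jh_{j,k}^*)$, so this is the edge non-degeneracy of Li and Tan (2026). The next lemma is the operator form of the usual variance decomposition.

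\begin{lem}\label{lem1}
Let $\mathbb S$ be ancestral and $k\notin\mathbb S$.
\begin{enumerate}
\item[(a)] $\Gamma_{k\mid\mathbb S}=N_k+M_{k\mid\mathbb S}$, where $0\preceq M_{k\mid\mathbb S}\preceq M_k$.
\item[(b)] If $k$ is available, then $M_{k\mid\mathbb S}=0$. Otherwise $\tr M_{k\mid\mathbb S}\ge s_{j,k}$ for some $j\in\pa(k)$.
\item[(c)] Two FANMs with the same law have either the same $N$ and the same topological orderings, or different $N$ and no common topological ordering.
\end{enumerate}
\end{lem}

\subsection{Identifiability via Noise Covariance Operators}

Given the set $\mathbb S$ of nodes already chosen, Li and Tan (2026) take the next node from
\begin{equation}\label{rule}
\operatorname*{argmin}_{k\notin\mathbb S}\|\Gamma_{k\mid\mathbb S}\|_{\HS}.
\end{equation}
Their Theorem~1 states that the result lies in $\Pi(\mathbb G)$ if
\begin{equation}\label{LT}
\|\Gamma_{j\mid\mathbb S}\|_{\HS}<\|\Gamma_{k\mid\mathbb S}\|_{\HS}
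\end{equation}
for every ancestral $\mathbb S$, every available $j$ and every descendant $k$ of $j$. The one assumption on the noise from which they derive \eqref{LT} is equality of the norms $\|N_k\|_{\HS}$, in linear models. We determine all noise assumptions that identify the ordering. Condition \eqref{LT} itself also involves the sizes of the mechanisms, and we return to it in Theorem~\ref{th3}.

\begin{defi}
A \emph{specification} is a pair $(\pi,N)$ of a permutation of $\mathbb V$ and an element of $\mathcal T^p$. A FANM \emph{realizes} it if $\pi\in\Pi(\mathbb G)$ and its noise covariances are $N$. A \emph{noise assumption} is any set $\mathfrak N$ of specifications, and its models are the FANMs realizing one of them. A class of FANMs is \emph{identifiable} if any two members with the same law have the same $\Pi(\mathbb G)$.
\end{defi}

Given $\pi$ and $\pi'$, call $(a,b)$ \emph{inverted} if $a$ precedes $b$ in $\pi$ and $b$ precedes $a$ in $\pi'$. We say that $(\pi,N)$ and $(\pi',N')$ are \emph{reversible} if
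\begin{enumerate}
\item[(R1)] for every $a$ with $N_a\not\preceq N_a'$, there is $b$ with $(a,b)$ inverted and $N_b\prec N_b'$;
\item[(R2)] for every $b$ with $N_b'\not\preceq N_b$, there is $a$ with $(a,b)$ inverted and $N_a'\prec N_a$.
\end{enumerate}

\begin{theo}\label{th1}
Two specifications are realized by FANMs with a common law if and only if they are reversible. The common law can be taken to have bounded support. Consequently, the models of a noise assumption $\mathfrak N$ form an identifiable class if and only if $\mathfrak N$ contains no reversible pair with $N\ne N'$.
\end{theo}

The proof is given in Section~A. To see the criterion at work, apply (R1) and (R2) in turn to a reversible pair with $N\neq N'$. This yields an inverted $(a,b)$ with $N_a'\prec N_a$ and $N_b\prec N_b'$. Now let $\Psi_1,\dots,\Psi_p$ be real functionals that are strictly increasing for $\prec$. The assumption that $\Psi_k(N_k)$ is non-decreasing along $\pi$ gives an identifiable class, since a reversible pair would imply
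\[
\Psi_a(N_a)\le\Psi_b(N_b)<\Psi_b(N_b')\le\Psi_a(N_a')<\Psi_a(N_a).
\]
This one case covers equal Hilbert--Schmidt norms without linearity, as well as equal, increasing and proportionally known scalar variances.

\subsection{Completeness of Conditional Covariance Ordering}

We next consider assumptions $N\in\mathcal N$, for a set $\mathcal N\subseteq\mathcal T^p$, which do not mention the ordering. We also allow information about the effects. An \emph{effect class} is a nonempty set $\mathcal E\subseteq\mathcal T$ such that $0\preceq M'\preceq M\in\mathcal E$ implies $M'\in\mathcal E$. Let $\mathcal F(\mathcal N,\mathcal E)$ be the class of FANMs with $N\in\mathcal N$ and all $M_k\in\mathcal E$. The choice $\mathcal E=\mathcal T$ leaves the mechanisms unrestricted. A \emph{crossing} consists of $N,N'\in\mathcal N$ and nodes $a,b$ with
\[
N_a-N_a'\in\mathcal E\setminus\{0\},\qquad N_b'-N_b\in\mathcal E\setminus\{0\}.
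\]

For $\mathbb S\subsetneq\mathbb V$ and $N'\in\mathcal N$, let $\mathbb T_{\mathbb S}(N')=\{k\notin\mathbb S:N_k'=\Gamma_{k\mid\mathbb S}\}$. Call $N'$ \emph{feasible} if this set is nonempty and $\Gamma_{k\mid\mathbb S}-N'_k\in\mathcal E$ for all $k\notin\mathbb S$. Starting from $\mathbb S=\emptyset$, our rule takes the next node from
\begin{equation}\label{new}
\bigcap_{N'\text{ feasible}}\mathbb T_{\mathbb S}(N').
\end{equation}

\begin{theo}\label{th2}
Consider the following statements.
\begin{enumerate}
\item[(i)] There is no crossing.
\item[(ii)] For every model in $\mathcal F(\mathcal N,\mathcal E)$, the set \eqref{new} is nonempty at each step, and every resulting ordering lies in $\Pi(\mathbb G)$.
\item[(iii)] The class $\mathcal F(\mathcal N,\mathcal E)$ is identifiable.
\end{enumerate}
Then (i) implies (ii), and (ii) implies (iii). The three are equivalent if $\mathcal E=\mathcal T$, or if $\mathcal N$ is a Cartesian product.
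\end{theo}

In these two cases, the $O(p^2)$ operators inspected by \eqref{new} identify the ordering as soon as the whole law does. If $\mathcal E=\mathcal T$ and $\mathcal N$ consists of the tuples with equal Hilbert--Schmidt norms, every feasible tuple has common norm $\min_{k\notin\mathbb S}\|\Gamma_{k\mid\mathbb S}\|_{\HS}$. Since this norm is strictly increasing for $\prec$, the rule \eqref{new} is then exactly \eqref{rule}.

The criterion also yields classes in which the noise levels are unrelated. Let $\mathcal E_\alpha$ consist of the operators in $\mathcal T$ dominated by one whose kernel $M$ is continuous and satisfies $M(t,t)-2M(s,t)+M(s,s)\le L|t-s|^{2\alpha}$ for some $L$.

\begin{prop}\label{prop1}
\begin{enumerate}
\item[(a)] Let $\mathcal E$ be an effect class that is a convex cone, and let $\mathcal N$ consist of all $(\sigma_1^2\Phi,\dots,\sigma_p^2\Phi)$ with $\sigma_k>0$ and $\Phi\in\mathcal T\setminus\mathcal E$. Then there is no crossing.
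\item[(b)] Let $\mathcal N$ consist of all tuples with kernels $v_k(s\wedge t)$, where $v_k$ is continuous and non-decreasing with $v_k(0)=0$. Then $\mathcal F(\mathcal N,\mathcal E_\alpha)$ is identifiable if and only if $\alpha>1/2$.
\end{enumerate}
\end{prop}

In (a), both the shape $\Phi$ and the scales are unknown. For example, the effects may have finite rank and $\Phi$ infinite rank. In (b), every node has its own unknown variance function. Both classes are closed under rescaling of individual nodes, whereas \eqref{LT} fails once a root with a child is multiplied by a large constant.

\section{Functional Mixed Additive Noise Model}\label{s3}

\subsection{Model and Identifiability}

Let $\kappa$ be a positive definite kernel on $\mathcal H$ with $\kappa(x,x)\le1$, a separable reproducing kernel Hilbert space and a measurable feature map. After the centering terms are absorbed into the intercept, the functional mixed additive noise model (FMANM) of Li and Tan (2026) reads
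\begin{equation}\label{mixed}
X_k=\mu_k+\sum_{j\in\pa(k)}\{A_{j,k}X_j+B_{j,k}\kappa(\cdot,X_j)\}+\epsilon_k,
\end{equation}
with Hilbert--Schmidt operators $A_{j,k}$ and $B_{j,k}$. Its effect covariances always lie in
\[
\mathcal E_*=\{M\in\mathcal T:\tr M^{1/2}<\infty\},
\]
while the Brownian covariance does not. This makes \eqref{LT} unnecessary.

\begin{cor}\label{cor1}
The FMANMs satisfying (a) below form an identifiable class, and so do those satisfying (b). In each case, \eqref{new} with $\mathcal E=\mathcal E_*$ returns a topological ordering.
\begin{enumerate}
\item[(a)] $N_k=\sigma_k^2\Phi$, with unknown $\sigma_k>0$ and an unknown $\Phi$ such that $\tr\Phi^{1/2}=\infty$.
\item[(b)] $N_k$ has kernel $v_k(s\wedge t)$, with $v_k$ unknown and absolutely continuous, and $v_k(0)=0$.
\end{enumerate}
\end{cor}

Case (a) includes Brownian bridge and Ornstein--Uhlenbeck covariances. Case (b) includes all square-integrable It\^o martingales started at zero. Neither restricts the coefficient operators, or the noise laws beyond their covariances.

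\begin{exa}\label{ex1}
Let $W_1,W_2$ be independent Brownian motions, whose leading eigenfunction is $e_1(t)=\sqrt2\sin(\pi t/2)$, with eigenvalue $\lambda_1=4/\pi^2$. Put $X_1=\sigma W_1$ and $X_2=\sigma^{-1}\langle X_1,e_1\rangle e_1+W_2$. For $\sigma^2\ge2$ we have $\Gamma_{2\mid\emptyset}\prec\Gamma_{1\mid\emptyset}$, so \eqref{rule} reverses the edge. The model is linear and Gaussian, so results based on non-linearity or non-Gaussianity do not apply. Corollary~\ref{cor1} identifies $1\to2$ for every $\sigma>0$.
\end{exa}

\subsection{Estimation}\label{s32}

Suppose that $n$ independent copies of $\mathbf X$ are observed, and let $E_n$ denote their average. Fix $\delta\in(0,1)$ and put
\[
r=\{\log(p/\delta)/n\}^{1/2}.
\]
We assume $r\le1$ throughout. A coefficient $C=(\mu,(A_j,B_j)_{j\in\mathbb S})$ on $\mathbb S$ has the predictor and size
\[
g_C(\mathbf x)=\mu+\sum_{j\in\mathbb S}\{A_jx_j+B_j\kappa(\cdot,x_j)\},\qquad |C|=\|\mu\|+\sum_{j\in\mathbb S}(\|A_j\|_{\HS}+\|B_j\|_{\HS}).
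\]
Following Fan et al.\ (2021), we shrink large observations to $\bar X_j=X_j\min(1,r^{-1/2}/\|X_j\|)$. For $k\notin\mathbb S$ and a radius $R$, define
\[
\widehat\Gamma_k(C)=E_n\Big[\bar X_k-\mu-\sum_{j\in\mathbb S}\{A_j\bar X_j+B_j\kappa(\cdot,X_j)\}\Big]^{\otimes2},\qquad
\widehat\rho_k(\mathbb S)=\min_{|C|\le R}\tr\widehat\Gamma_k(C).
\]
Projecting the coefficients onto the spans of the observed features and responses increases neither the size nor the objective. Hence this is a finite-dimensional convex program, and the minimum is attained. Let $\widehat\Gamma_{k\mid\mathbb S}=\widehat\Gamma_k(\widehat C)$ for any minimizer $\widehat C$.

The ordering $\widehat\pi$ is obtained from \eqref{rule} with $\widehat\Gamma_{k\mid\mathbb S}$ in place of $\Gamma_{k\mid\mathbb S}$. With $\widehat{\mathbb S}_k$ the predecessors of $k$ in $\widehat\pi$ and $\lambda>0$, the edges are estimated by
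\begin{equation}\label{edges}
\widehat{\mathbb E}=\big\{(j,k):j\in\widehat{\mathbb S}_k,\ \widehat\rho_k(\widehat{\mathbb S}_k\setminus\{j\})-\widehat\rho_k(\widehat{\mathbb S}_k)>\lambda\big\}.
\end{equation}

\section{Finite-Sample Theory}\label{s4}

This section stays in the setting of Li and Tan (2026). Positivity of the strengths $s_{j,k}$ is not used.

\begin{ass}\label{a1}
Model \eqref{mixed} holds, the true coefficient of each node has size at most $R$, and $E\|X_k\|^4\le K$ for all $k$.
\end{ass}

Let $\tau_F$ be the smallest value of the right side minus the left side in \eqref{LT}, and let
\[
\zeta=\min_{(j,k)\in\mathbb E}\ \inf\big\{E\|f_k-g_C(\mathbf X)\|^2:C\text{ is a coefficient on }\nd(k)\setminus\{j\},\ |C|\le R\big\}.
\]

\begin{theo}\label{th3}
Under Assumption~\ref{a1}, there is $c_K$, depending only on $K$, such that with $\eta=c_K(1+R)^2r$ the following hold simultaneously with probability at least $1-\delta$.
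\begin{enumerate}
\item (Covariance estimation) $\|\widehat\Gamma_{k\mid\mathbb S}-\Gamma_{k\mid\mathbb S}\|_{\HS}\le3\eta$ for all $(k,\mathbb S)$ such that $E(X_k\mid\mathbf X_{\mathbb S})$ is the predictor of a coefficient on $\mathbb S$ of size at most $R$.
\item (Order determination) If $\tau_F>4\eta$, then $\widehat\pi\in\Pi(\mathbb G)$.
\item (Edge selection) If also $2\eta\le\lambda<\zeta-2\eta$, then $\widehat{\mathbb E}=\mathbb E$.
\end{enumerate}
Conversely, if $K\ge27$, $R\ge1$ and $\delta\le1/32$, every estimator of the ordering fails with probability greater than $\delta$ for some model satisfying Assumption~\ref{a1} with $\tau_F\ge r/4$.
\end{theo}

The proof is given in Section~C. Theorem~2 of Li and Tan has the rate $dp^2/(\sqrt n\,\nu_d\epsilon)+pd^{-\beta}/\epsilon+\epsilon$, where $d$ is a truncation level, $\nu_d$ an eigenvalue gap, $\beta$ a decay exponent and $\epsilon$ a ridge parameter. Its first and last terms force an order of at least $pn^{-1/4}$. For a fixed radius $R$ bounding the coefficients, Theorem~\ref{th3} replaces this by $r$.

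The assumptions are also weaker. Order determination needs no eigenvalue decay, gap, range or injectivity condition. Nor does it need their Assumption~2, under which every conditional mean has the mixed form. Their injectivity condition implies $\zeta>0$, as shown in Section~C. Taking $\delta=1/n$ and $\lambda=r^{1/2}$ therefore gives the conclusion of their Corollary~1 without their Assumptions~2, 4 and~5.

\section{Optimal Recovery from Discrete Data}\label{s5}

We now drop \eqref{LT} and observe the curves only at $t_l=l/m$, $l=0,\dots,m$. In this section the operators $A_{j,k}$ need only be bounded, and $\|A_j\|_{\mathrm{op}}$ replaces $\|A_j\|_{\HS}$ in $|C|$ and in $\zeta$. We take $x\mapsto\kappa(\cdot,x)$ to be Lipschitz, as it is for the Gaussian kernel.

\begin{ass}\label{a2}
Model \eqref{mixed} holds with coefficients of size at most $R$ and edge strengths at least $\tau$. The processes $f_k$ and $\epsilon_k$ are mean-square continuous, $\epsilon_k$ has uncorrelated increments, and $\epsilon_k(0)=0$. For all $k,s,t$,
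\[
EX_k(0)^4\le K,\quad E\{X_k(t)-X_k(s)\}^4\le K|t-s|^2,\quad E\{f_k(t)-f_k(s)\}^2\le K|t-s|^{2\alpha}.
\]
\end{ass}

Let $U_k$ be the step function equal to $X_k(t_l)$ on $(t_{l-1},t_l]$. Let $\Lambda$ be the operator that fixes constants and multiplies each of the $2^a$ Haar wavelets of level $a\ge0$ by $2^{a/3}$. Compute $\widehat\rho_k(\mathbb S)$ as in Section~\ref{s32}, with $U_j$ in place of $X_j$ and $U_j\min(1,r^{-1/2}/\|\Lambda U_j\|)$ in place of $\bar X_j$. We estimate the noise level of each node by a weighted realized variance:
\[
\widehat\nu_k=E_n\min(Q_k,1/r),\qquad Q_k=\sum_{l=1}^m\frac{m-l+1}{m}\{X_k(t_l)-X_k(t_{l-1})\}^2 .
\]
The ordering $\widehat\pi$ now takes the next node from $\operatorname{argmin}_{k\notin\mathbb S}\{\widehat\rho_k(\mathbb S)-\widehat\nu_k\}$. It uses neither $\alpha$ nor $\tau$. Edges are again selected by \eqref{edges}.

\begin{theo}\label{th4}
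Let $K\ge27$, $R\ge1$, $1/2\le\alpha\le1$, $m\ge1$ and $\delta\le1/32$.
\begin{enumerate}
\item (Upper bound) There is $c$, depending only on $K$, $R$ and $\kappa$, such that under Assumption~\ref{a2} with $\tau\ge c(r+m^{1-2\alpha})$, we have $P\{\widehat\pi\in\Pi(\mathbb G)\}\ge1-\delta$. If also $c(r+1/m)\le\lambda<\zeta/2-c(r+1/m)$, then $P(\widehat{\mathbb E}=\mathbb E)\ge1-\delta$.
\item (Lower bound) If $\tau\le(r+m^{1-2\alpha})/12$, every estimator of the ordering fails with probability greater than $\delta$ for some linear Gaussian model satisfying Assumption~\ref{a2}.
\end{enumerate}
\end{theo}

The proof is given in Section~D. The bounds match in $n$, $p$, $m$ and $\delta$. With the true $\tr N_k$ in place of $\widehat\nu_k$, the same proof needs only $\tau\ge c(r+1/m)$. For $\alpha<1$, the term $m^{1-2\alpha}$ is thus the cost of not knowing the noise levels. It is negligible on dense grids when $\alpha>1/2$, and it stops decreasing at the boundary $\alpha=1/2$ of Proposition~\ref{prop1}.

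\section{Discussion}\label{s6}

We have characterized the assumptions on noise covariances that identify a functional causal ordering, and shown that rough noise can replace any comparison of noise levels. We have also obtained optimal rates for a diverging number of nodes and for discrete observations.

The results have limits. The indistinguishable models in Theorem~\ref{th1} have discrete laws, so further restrictions, such as smooth densities, may restore identifiability where the criterion fails. When $\mathcal E\ne\mathcal T$ and $\mathcal N$ is not a product, we have proved only that the absence of crossings is sufficient. The estimators require a bound $R$ on the coefficients. Theorem~\ref{th4} covers noise with uncorrelated increments and no measurement error, and we have not studied numerical performance.

\appendix
\section*{Supplementary Material}

\section{Proofs of Lemma~\ref{lem1} and Theorem~\ref{th1}}

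We repeatedly use that, for square-integrable $g(\mathbf X_{\mathbb S})$,
\begin{equation}\label{pyth}
E\{X_k-g(\mathbf X_{\mathbb S})\}^{\otimes2}=\Gamma_{k\mid\mathbb S}+E\{E(X_k\mid\mathbf X_{\mathbb S})-g(\mathbf X_{\mathbb S})\}^{\otimes2}\succeq\Gamma_{k\mid\mathbb S}.
\end{equation}
In particular, $\Gamma_{k\mid\mathbb S}$ decreases as $\mathbb S$ grows.

\begin{proof}[Proof of Lemma~\ref{lem1}]
Since $\mathbb S\subseteq\nd(k)$, the noise $\epsilon_k$ is independent of $(f_k,\mathbf X_{\mathbb S})$. This gives (a) with $M_{k\mid\mathbb S}=E\{f_k-E(f_k\mid\mathbf X_{\mathbb S})\}^{\otimes2}$, which vanishes if $k$ is available.

Otherwise, let $j$ be the last parent of $k$ outside $\mathbb S$ in some topological ordering. Then $\nd(j)$ contains $\mathbb S$ and all other parents of $k$. The conditional law of $X_j$ given $\mathbf X_{\nd(j)}$ depends only on $\mathbf X_{\pa(j)}$. Hence
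\[
\tr M_{k\mid\mathbb S}\ge E\|f_k-E(f_k\mid\mathbf X_{\nd(j)})\|^2=s_{j,k},
\]
which proves (b).

By (a), (b) and induction along $\pi$, we have $\pi\in\Pi(\mathbb G)$ if and only if $\Gamma_{\pi_i\mid\{\pi_1,\dots,\pi_{i-1}\}}=N_{\pi_i}$ for all $i$. So, given the law, $N$ determines $\Pi(\mathbb G)$, and any element of $\Pi(\mathbb G)$ determines $N$. This is (c).
\end{proof}

The next lemma constructs one law that is a FANM for every acyclic orientation of a graph, with prescribed covariances. Discrete bivariate models with additive noise in both directions were studied by Peters et al.\ (2011).

\begin{lem}\label{lem2}
Let $\mathbb F$ be a set of unordered pairs of nodes, called links. For each node $k$, let $D_k\in\mathcal T$, and for each link $e\ni k$, let $D_{k,e}\in\mathcal T\setminus\{0\}$. There is a bounded $\mathbf X$ that, for every acyclic orientation of $\mathbb F$, follows a FANM with that graph and with
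\[
N_k=D_k+\sum_{e\text{ leaving }k}D_{k,e},\qquad M_k=\sum_{e\text{ entering }k}D_{k,e}.
\]
\end{lem}

\begin{proof}
Write each of the finitely many nonzero operators $D$ in the statement as $\sum_l\lambda_l^D\phi_l^D\otimes\phi_l^D$, with orthonormal $\phi_l^D$ and $\lambda_1^D>0$. Take indices $J_D$ with $P(J_D=l)=\lambda_l^D/\tr D$ and uniform signs $\xi,\xi'$, all independent. The vector $Z=(\xi,\xi',(J_D)_D)$ has a countable range $\mathcal Z$. Let $\gamma$ be a bounded, positive, injective function of $(\xi',(J_D)_D)$ with $E\gamma^2=1$, and put
\[
u_D(Z)=(\lambda_1^D)^{1/2}\xi\gamma\,\phi_1^D+(\tr D)^{1/2}\xi'\,\mathbf 1\{J_D\ge2\}\phi_{J_D}^D .
\]
This is bounded, with mean zero and covariance $D$. Adjoin a symbol $*$ and set $u_D(*)=0$. The coordinate along $\phi_1^D$ shows that $u_D$ is injective on $\mathcal Z\cup\{*\}$.

For each nonzero $D_k$, add a private link $e=\{k\}$ with $D_{k,e}=D_k$. For every link $e$, take $\theta_e>1$. Independently over links, let $V_e$ be a copy of $Z$ with probability $\theta_e^{-2}$, and $*$ otherwise. Define
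\[
X_k=\sum_{e\ni k}Y_{k,e},\qquad Y_{k,e}=\theta_eu_{D_{k,e}}(V_e).
\]
Each $Y_{k,e}$ is bounded, with mean zero and covariance $D_{k,e}$.

Two different tuples $(z_e)_{e\ni k}$ and $(z'_e)_{e\ni k}$ give the same value of $X_k$ only if
\[
\sum_{e\ni k}\theta_e\{u_{D_{k,e}}(z_e)-u_{D_{k,e}}(z_e')\}=0 .
\]
By injectivity, this confines $(\theta_e)_e$ to a proper linear subspace. There are countably many such subspaces, so we can choose $(\theta_e)_e$ outside all of them. Then $V_e$ is a measurable function of $X_k$ whenever $k\in e$.

Fix an acyclic orientation. For a link $e$ oriented as $j\to k$, we can write $Y_{k,e}=h_{j,k}(X_j)$. Let $\epsilon_k$ be the sum of $Y_{k,e}$ over the private link of $k$ and the links leaving $k$. Each $V_e$ enters exactly one noise, so the noises are independent, and $N_k$ and $M_k$ are as stated. The variable $V_e$ of $j\to k$ occurs only in $X_j$ and $X_k$, so it is independent of $\mathbf X_{\pa(j)}$. Hence $s_{j,k}=\tr D_{k,e}>0$.
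\end{proof}

\begin{proof}[Proof of Theorem~\ref{th1}]
\emph{Necessity.} Suppose that FANMs with graphs $\mathbb G,\mathbb G'$ and a common law realize $(\pi,N)$ and $(\pi',N')$. Let $\mathbb S_k'$ be the set of predecessors of $k$ in $\pi'$, so that $N_k'=\Gamma_{k\mid\mathbb S_k'}$.

Let $N_a\not\preceq N_a'$, and let $\mathbb S=\nd(a)$ in $\mathbb G$. This set is ancestral, and $N_a=\Gamma_{a\mid\mathbb S}$. By \eqref{pyth}, $\mathbb S_a'\not\subseteq\mathbb S$. So the first node $b$ of $\pi'$ outside $\mathbb S$ precedes $a$ in $\pi'$. It is a descendant of $a$ in $\mathbb G$. Thus $(a,b)$ is inverted, and $b$ is not available at $\mathbb S$ in $\mathbb G$. Since $\mathbb S_b'\subseteq\mathbb S$, Lemma~\ref{lem1} gives
\[
N_b'=\Gamma_{b\mid\mathbb S_b'}\succeq\Gamma_{b\mid\mathbb S}\succ N_b .
\]
This is (R1). Exchanging the two models gives (R2).

\emph{Sufficiency.} Let $\mathbb O=\{k:N_k\not\preceq N_k'\}$ and $\mathbb I=\{k:N_k'\not\preceq N_k\}$. Let $D_k$ be the smaller of $N_k$ and $N_k'$ if they are comparable, and zero otherwise. Then $N_k-D_k$ and $N_k'-D_k$ lie in $\mathcal T$. The first is nonzero exactly for $k\in\mathbb O$, and the second exactly for $k\in\mathbb I$.

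Link $a$ and $b$ whenever $(a,b)$ is inverted, $a\in\mathbb O$ and $b\in\mathbb I$. Call $a$ the first and $b$ the second member of this link. By (R1), every $a\in\mathbb O$ is the first member of some link; divide $N_a-D_a$ equally among these links to define $D_{a,e}$. By (R2), every $b\in\mathbb I$ is the second member of some link; divide $N_b'-D_b$ in the same way.

Apply Lemma~\ref{lem2}. Orienting the links along $\pi$ points them from first to second members and gives the noise covariances $N$. Orienting them along $\pi'$ reverses every link and gives $N'$.

The last assertion of the theorem now follows from Lemma~\ref{lem1}(c).
\end{proof}

\section{Proofs of Theorem~\ref{th2}, Proposition~\ref{prop1} and Corollary~\ref{cor1}}

\begin{proof}[Proof of Theorem~\ref{th2}]
Assume (i), and let $\mathbb S\subsetneq\mathbb V$ be ancestral. By Lemma~\ref{lem1}, the true $N$ is feasible, and $\mathbb T_{\mathbb S}(N)$ is the set of available nodes. Suppose that feasible $N',N''$ admit $a\in\mathbb T_{\mathbb S}(N')\setminus\mathbb T_{\mathbb S}(N'')$ and $b\in\mathbb T_{\mathbb S}(N'')\setminus\mathbb T_{\mathbb S}(N')$. Then
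\[
N_a'-N_a''=\Gamma_{a\mid\mathbb S}-N_a''\in\mathcal E\setminus\{0\},\qquad N_b''-N_b'=\Gamma_{b\mid\mathbb S}-N_b'\in\mathcal E\setminus\{0\},
\]
which is a crossing. So the sets in \eqref{new} form a chain of nonempty subsets of $\mathbb V$. Their intersection is nonempty and consists of available nodes. Adding such a node keeps $\mathbb S$ ancestral, and (ii) follows by induction.

With ties broken by the smallest index, the output of \eqref{new} depends only on the law. Hence (ii) and Lemma~\ref{lem1}(c) give (iii).

Finally, suppose that there is a crossing. If $\mathcal E=\mathcal T$, let $\pi$ start with $a$ and end with $b$, and let $\pi'$ be its reverse. The node $b$ serves in every instance of (R1), and $a$ in every instance of (R2). By Theorem~\ref{th1}, (iii) fails.

If $\mathcal N$ is a product, we may replace $N_k'$ by $N_k$ for $k\ne a,b$. Apply Lemma~\ref{lem2} to the single link $e=\{a,b\}$, with $D_a=N_a'$, $D_k=N_k$ for $k\ne a$, $D_{a,e}=N_a-N_a'$ and $D_{b,e}=N_b'-N_b$. Both orientations lie in $\mathcal F(\mathcal N,\mathcal E)$, so (iii) fails.
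\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop1}]
(a) In a crossing, $\sigma_a^2\Phi-(\sigma_a')^2\Phi'$ and $(\sigma_b')^2\Phi'-\sigma_b^2\Phi$ lie in $\mathcal E\setminus\{0\}$. Divide them by $\sigma_a^2$ and $\sigma_b^2$, respectively, and add. The result is a multiple of $\Phi'$ in $\mathcal E\setminus\{0\}$, which contradicts $\Phi'\notin\mathcal E$.

(b) Let $\alpha>1/2$, and suppose that $N_a-N_a'\in\mathcal E_\alpha$. Its kernel is $w(s\wedge t)$, with $w=v_a-v_a'$. Test the domination on differences of approximate identities at $t$ and $s$. This gives $0\le w(t)-w(s)\le L(t-s)^{2\alpha}$ for $s<t$. Summing over fine partitions gives $w=0$, so there is no crossing.

For $\alpha\le1/2$, the Brownian covariance lies in $\mathcal E_\alpha$. The choices $(v_1,v_2)=(2t,t)$ and $(v_1',v_2')=(t,2t)$ then form a crossing. Since $\mathcal N$ is a product, Theorem~\ref{th2} applies in both cases.
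\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor1}]
By the min-max principle and Weyl's inequality $\lambda_{2l-1}(M+M')\le\lambda_l(M)+\lambda_l(M')$, the set $\mathcal E_*$ is an effect class and a convex cone. In \eqref{mixed}, $M_k=G\mathcal VG^*$, where $G$ is the Hilbert--Schmidt row of coefficient operators and $\mathcal V$ is the trace-class covariance of the parents' features. The product $G\mathcal V^{1/2}$ of two Hilbert--Schmidt operators is trace-class, so $M_k\in\mathcal E_*$. By Theorem~\ref{th2}, it remains to exclude crossings. Proposition~\ref{prop1}(a) does so in case (a).

In case (b), suppose that $N_a-N_a'\succ0$. Its kernel is $w(s\wedge t)$, with $w$ absolutely continuous, non-decreasing and not identically zero. Let $g$ be the square root of the derivative of $w$. Then $N_a-N_a'=TT^*$, where $Tu(t)=\int_0^tg(s)u(s)\,ds$. With $\omega_l=(l-1/2)\pi$, the families $u_l(t)=\sqrt2\cos(\omega_lt)$ and $e_l(t)=\sqrt2\sin(\omega_lt)$ are each orthonormal. By the Riemann--Lebesgue lemma,
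\[
\langle Tu_l,e_l\rangle=\frac2{\omega_l}\int_0^1g(s)\cos^2(\omega_ls)\,ds=\frac1{\omega_l}\Big\{\int_0^1g+o(1)\Big\}.
\]
The sum over $l$ diverges, so $T$ is not trace-class. Hence $N_a-N_a'\notin\mathcal E_*$.
\end{proof}

\section{Proof of Theorem~\ref{th3}}

We use the following form of Bernstein's inequality (Smale and Zhou, 2007, Lemma~2). If $Y$ is Hilbert-valued with $\|Y\|\le b$ and $E\|Y\|^2\le v$, then with probability at least $1-\delta'$,
\[
\|E_nY-EY\|\le 2b\log(2/\delta')/n+\{2v\log(2/\delta')/n\}^{1/2}.
\]

\begin{lem}\label{lem3}
Let $\xi_1,\dots,\xi_q$, with $q\le3p+1$, be random elements of separable Hilbert spaces with $E\|\xi_a\|^4\le K'$. Put $\bar\xi_a=\xi_a\min(1,r^{-1/2}/\|\xi_a\|)$ and $\Delta_{ab}=E_n(\bar\xi_a\otimes\bar\xi_b)-E(\xi_a\otimes\xi_b)$. With probability at least $1-\delta$, all $\|\Delta_{ab}\|_{\HS}$ and $|\tr\Delta_{aa}|$ are at most $\{2K'+14+(14K')^{1/2}\}r$.
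\end{lem}

\begin{proof}
Shrinkage changes $\xi_a\otimes\xi_b$ only if $r\|\xi_a\|^2>1$ or $r\|\xi_b\|^2>1$. So it changes the expectation, in trace norm, by at most
\[
rE\{\|\xi_a\|\|\xi_b\|(\|\xi_a\|^2+\|\xi_b\|^2)\}\le2K'r .
\]
Apply Bernstein's inequality to $\bar\xi_a\otimes\bar\xi_b$ and to $\|\bar\xi_a\|^2$, with $b=1/r$ and $v=K'$. There are at most $14p^2$ such variables. For $\delta'=\delta/(14p^2)$, we have $\log(2/\delta')\le7nr^2$. A union bound completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th3}]
\emph{Uniform control of the risks.} This step adapts the $\ell_1$ argument of Greenshtein and Ritov (2004). Apply Lemma~\ref{lem3} to $1$, the $X_j$ and the $\kappa(\cdot,X_j)$, and call its bound $c_Kr$. Shrinkage does not affect the constant or the kernel features.

Put $\Gamma_k(C)=E\{X_k-g_C(\mathbf X)\}^{\otimes2}$. The residual has the form $\sum_aL_a\xi_a$, where one $L_a$ is the identity and the Hilbert--Schmidt norms of the others sum to $|C|$. Hence
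\[
\widehat\Gamma_k(C)-\Gamma_k(C)=\sum_{a,b}L_b\Delta_{ab}L_a^* .
\]
Each term has Hilbert--Schmidt norm at most $\|L_a\|_{\mathrm{op}}\|L_b\|_{\mathrm{op}}c_Kr$. Its trace is at most $\|L_b^*L_a\|_{\HS}\,c_Kr$ in absolute value. For the term with two identities, we use the bound on $|\tr\Delta_{aa}|$ instead. Thus, for all $k$, $\mathbb S$ and $|C|\le R$,
\begin{equation}\label{unif}
\|\widehat\Gamma_k(C)-\Gamma_k(C)\|_{\HS}\le\eta,\qquad|\tr\widehat\Gamma_k(C)-\tr\Gamma_k(C)|\le\eta .
\end{equation}

\emph{Part 1.} If the conditional mean is an admissible predictor, \eqref{unif} gives $\tr\Gamma_k(\widehat C)\le\tr\Gamma_{k\mid\mathbb S}+2\eta$. By \eqref{pyth}, $\Gamma_k(\widehat C)-\Gamma_{k\mid\mathbb S}$ is positive semidefinite, so its Hilbert--Schmidt norm is at most $2\eta$. One more use of \eqref{unif} gives the claim.

\emph{Part 2.} For every $(k,\mathbb S)$, \eqref{pyth} and \eqref{unif} give $\|\widehat\Gamma_{k\mid\mathbb S}\|_{\HS}\ge\|\Gamma_{k\mid\mathbb S}\|_{\HS}-\eta$. Let $\mathbb S$ be ancestral, and let $k\notin\mathbb S$ be unavailable. Then $k$ has an available ancestor $j$, to which Part~1 applies. Therefore
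\[
\|\widehat\Gamma_{k\mid\mathbb S}\|_{\HS}-\|\widehat\Gamma_{j\mid\mathbb S}\|_{\HS}\ge\tau_F-4\eta>0 .
\]
By induction, only available nodes are selected.

\emph{Part 3.} For a coefficient on a subset of $\nd(k)$, independence gives $\tr\Gamma_k(C)=\tr N_k+E\|f_k-g_C(\mathbf X)\|^2$. By Part~2, $\pa(k)\subseteq\widehat{\mathbb S}_k\subseteq\nd(k)$. By \eqref{unif}, the difference in \eqref{edges} is at most $2\eta$ for a non-parent and at least $\zeta-2\eta$ for a parent.

\emph{Lower bound.} The dependence on the fourth power of a coefficient below is known for scalar Gaussian models; see Daskalakis et al.\ (2025). Use the notation of Example~\ref{ex1} and set $\theta^4=2r^2/5$. Form $q=\lfloor p/2\rfloor\ge p/3$ disjoint, independent pairs of nodes. Each pair is distributed as
\begin{equation}\label{pair}
\big(W_1,\ W_2+\theta\langle W_1,e_1\rangle e_1\big)
\end{equation}
or as its reversal. A leftover node is an independent Brownian motion.

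The effect's increments have variance at most $2\theta^2|t-s|^2$. So all increments of the curves have fourth moment at most $27|t-s|^2$, and Assumption~\ref{a1} holds. The Brownian covariance $\Phi$ has $\|\Phi\|_{\HS}=6^{-1/2}$. Taking the inner product with $\Phi/\|\Phi\|_{\HS}$ gives
\[
\tau_F=\|\Phi+\theta^2\lambda_1e_1\otimes e_1\|_{\HS}-\|\Phi\|_{\HS}\ge\sqrt6\,\lambda_1^2\theta^2\ge r/4 .
\]

The two orientations of a pair differ only in the standardized leading scores, which are independent of the other scores. Their covariance matrices are
\[
\begin{pmatrix}1&\theta\\\theta&1+\theta^2\end{pmatrix}\quad\text{and}\quad\begin{pmatrix}1+\theta^2&\theta\\\theta&1\end{pmatrix}.
\]
The Kullback--Leibler divergence for $n$ observations is $\mathrm{KL}=n\theta^4/2=\log(p/\delta)/5$. We use $\int\min(dP,dQ)\ge e^{-\mathrm{KL}}/2$ (Tsybakov, 2009, Lemma~2.6). Under the uniform prior, the Bayes error for one pair is then at least $\beta_0=(\delta/p)^{1/5}/4$.

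A topological ordering orients all pairs correctly, and the posterior factorizes over pairs. So the average probability of success is at most $(1-\beta_0)^q$. Since $p/\delta\ge64$, we have $q\beta_0\ge(\delta/12)(p/\delta)^{4/5}>2\delta$. The average probability of failure therefore exceeds $1-e^{-2\delta}>\delta$.
\end{proof}

We also verify the claim about $\zeta$ in Section~\ref{s4}. Li and Tan assume that the covariance $\mathcal V$ of $(X_j,\kappa(\cdot,X_j))_{j\in\nd(k)}$ is injective. The infimum defining $\zeta$ is attained, because it minimizes a continuous convex function over a closed bounded convex subset of a Hilbert space. If it were zero, the difference $G$ between the true and the minimizing rows of operators would satisfy $G\mathcal VG^*=0$. Then $G=0$, so $A_{j,k}$ and $B_{j,k}$ would vanish for an edge $(j,k)$, which is impossible.

\section{Proof of Theorem~\ref{th4}}

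\begin{proof}[Upper bound]
Here $c$ denotes constants depending only on $K$, $R$ and $\kappa$. For a process $Y$, let $Y^m$ be its step version, so that $U_k=X_k^m$. Point values of a mean-square continuous process are mean-square limits of local averages. Hence $\epsilon_k^m$ is independent of $f_k^m$ and $(U_j)_{j\in\nd(k)}$.

\emph{Step 1: moments.} Let $P_a$ be the projection onto functions constant on the $2^a$ dyadic intervals $I$ of level $a$. Then
\[
\|U_k-P_aU_k\|^2=\sum_I\frac1{2|I|}\iint_{I\times I}\{U_k(t)-U_k(s)\}^2\,ds\,dt .
\]
The integrand has $L^2(P)$ norm at most $K^{1/2}|\bar t-\bar s|$, where $\bar t=\lceil mt\rceil/m$. The oscillations of $t\mapsto\bar t$ over the intervals $I$ sum to at most one. By Minkowski's inequality, the display has $L^2(P)$ norm at most $K^{1/2}2^{-a-1}$. Since
\[
\|\Lambda U_k\|^2\le\Big(\int_0^1U_k\Big)^2+\sum_{a\ge0}2^{2a/3}\|U_k-P_aU_k\|^2
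\]
and $\sup_tEX_k(t)^4\le16K$, we obtain $E\|\Lambda U_k\|^4\le c$. Minkowski's inequality also gives $EQ_k^2\le K$. We work on the event of Lemma~\ref{lem3} for the elements $1$, $\Lambda U_j$, $\kappa(\cdot,U_j)$ and $Q_j^{1/2}$.

\emph{Step 2: risks.} Let $\|\cdot\|_4$ be the Schatten norm of order four. We have $\|\Lambda^{-1}\|_4^4=1+\sum_{a\ge0}2^{-a/3}<\infty$. Write $U_k-g_C(\mathbf U)=\sum_aL_a\xi_a$ in terms of the elements above. Up to sign, the $L_a$ are $\Lambda^{-1}$, $\mu$, $A_j\Lambda^{-1}$ and $B_j$. So $\sum_a\|L_a\|_4\le c$ when $|C|\le R$. By H\"older's inequality, $\|L_b^*L_a\|_{\HS}\le\|L_a\|_4\|L_b\|_4$. The argument for the trace in \eqref{unif} now gives, for all $k$ and $\mathbb S$,
\[
\Big|\widehat\rho_k(\mathbb S)-\inf_{|C|\le R}E\|U_k-g_C(\mathbf U)\|^2\Big|\le cr .
\]
For $\mathbb S\subseteq\nd(k)$, the infimum equals $\nu_k+b_k(\mathbb S)$, where
\[
\nu_k=E\|\epsilon_k^m\|^2,\qquad b_k(\mathbb S)=\inf_{|C|\le R}E\|f_k^m-g_C(\mathbf U)\|^2 .
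\]

\emph{Step 3: discretization.} We have $E\|X_j-U_j\|^2\le K^{1/2}/m$ and $E\|f_k-f_k^m\|^2\le K/m$. By the Lipschitz property of the features, for all $|C|\le R$,
\[
E\big\|\{f_k^m-g_C(\mathbf U)\}-\{f_k-g_C(\mathbf X)\}\big\|^2\le c/m .
\]
The true coefficient gives $b_k(\mathbb S)\le c/m$ if $\pa(k)\subseteq\mathbb S\subseteq\nd(k)$. If $\mathbb S$ is ancestral and $k\notin\mathbb S$ is unavailable, Lemma~\ref{lem1}(b) gives $E\|f_k-g_C(\mathbf X)\|^2\ge\tau$, and so $b_k(\mathbb S)\ge\tau/2-c/m$. Likewise, $b_k(\mathbb S)\ge\zeta/2-c/m$ if $\mathbb S\subseteq\nd(k)$ omits a parent.

\emph{Step 4: noise levels.} Put $w_l=(m-l+1)/m$. Since $\epsilon_k(0)=0$ and the increments are uncorrelated, $\nu_k=\sum_lw_lE\{\epsilon_k(t_l)-\epsilon_k(t_{l-1})\}^2$. By independence of $f_k$ and $\epsilon_k$,
\[
0\le EQ_k-\nu_k=\sum_lw_lE\{f_k(t_l)-f_k(t_{l-1})\}^2\le Km^{1-2\alpha}.
\]
Lemma~\ref{lem3} gives $|\widehat\nu_k-EQ_k|\le cr$.

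Since $1/m\le m^{1-2\alpha}$, at an ancestral $\mathbb S$ the score $\widehat\rho_k(\mathbb S)-\widehat\nu_k$ is at most $c(r+m^{1-2\alpha})$ for available nodes. It is at least $\tau/2-c(r+m^{1-2\alpha})$ for the others. With a large enough constant in the theorem, induction gives $\widehat\pi\in\Pi(\mathbb G)$. By Steps~2 and~3, the difference in \eqref{edges} is then at most $c(r+1/m)$ for non-parents and at least $\zeta/2-c(r+1/m)$ for parents.
\end{proof}

\begin{proof}[Lower bound]
Either $\tau\le r/6$ or $\tau\le m^{1-2\alpha}/6$. In the first case, the models built from \eqref{pair} satisfy Assumption~\ref{a2}, because their edges have strength $\lambda_1\theta^2\ge r/4$. Section~C gives the claim even for fully observed curves.

In the second case, put $\vartheta^2=m^{1-2\alpha}/2$. Let $v$ be continuous with $v(0)=0$, with slope $2$ on the first half of every grid cell and slope $0$ on the second half. For $x\in\mathcal H$, let $x_l$ be its average over the second half of the $l$th cell, and put $x_0=0$. Let $Jx$ be the piecewise linear function with $Jx(t_l)=x_l$. Convexity gives $\|Jx\|^2\le m^{-1}\sum_lx_l^2\le2\|x\|^2$, so $\|\vartheta J\|_{\mathrm{op}}\le1$. Define
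\[
X_1=W_1\circ v,\qquad X_2=\vartheta JX_1+(1-\vartheta^2)^{1/2}\,W_2\circ v,
\]
and let all other nodes be independent Brownian motions.

Here $JX_1$ is the linear interpolant of $W_1$ on the grid. For $u=|t-s|$, it follows that
\[
E\{f_2(t)-f_2(s)\}^2\le\vartheta^2\min(u,mu^2)\le\vartheta^2m^{2\alpha-1}u^{2\alpha}=u^{2\alpha}/2 .
\]
All increments of the curves are Gaussian with variance at most $2u$. The edge has strength
\[
\vartheta^2E\|JX_1\|^2=\vartheta^2\Big(\frac12-\frac1{6m}\Big)\ge\frac{m^{1-2\alpha}}6\ge\tau .
\]
So Assumption~\ref{a2} holds.

On the grid, $X_1(t_l)=W_1(t_l)$ and $X_2(t_l)=\vartheta W_1(t_l)+(1-\vartheta^2)^{1/2}W_2(t_l)$. This law is unchanged when nodes $1$ and $2$ are exchanged. The exchanged model has the edge $2\to1$ and produces data with the same distribution. Every estimator therefore fails with probability at least $1/2$ under one of the two models.
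\end{proof}

\section*{References}
\begingroup\small
\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Chen, W., Drton, M. and Wang, Y. S. (2019). On causal discovery with an equal-variance assumption. \emph{Biometrika} 106, 973--980.

Dallakyan, A. and Ni, Y. (2024). Generalized criterion for identifiability of additive noise models using majorization. arXiv:2404.05148.

Daskalakis, C., Kandiros, V. and Yao, R. (2025). Learning Gaussian DAG models without condition number bounds. arXiv:2511.06164.

Descary, M.-H. and Panaretos, V. M. (2019). Functional data analysis by matrix completion. \emph{Ann. Statist.} 47, 1--38.

Fan, J., Wang, W. and Zhu, Z. (2021). A shrinkage principle for heavy-tailed data: high-dimensional robust low-rank matrix recovery. \emph{Ann. Statist.} 49, 1239--1266.

Gao, M., Ding, Y. and Aragam, B. (2020). A polynomial-time algorithm for learning nonparametric causal graphs. arXiv:2006.11970.

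Ghoshal, A. and Honorio, J. (2018). Learning linear structural equation models in polynomial time and sample complexity. \emph{AISTATS}, 1466--1475.

Greenshtein, E. and Ritov, Y. (2004). Persistence in high-dimensional linear predictor selection and the virtue of overparametrization. \emph{Bernoulli} 10, 971--988.

Lan, T. et al.\ (2024). MultiFun-DAG: multivariate functional directed acyclic graph. arXiv:2404.13836.

Lee, K.-Y. and Li, L. (2022). Functional structural equation model. \emph{J. R. Stat. Soc. B} 84, 600--629.

Li, K. and Tan, R. (2026). Functional causal discovery via conditional covariance ordering. arXiv:2609.27256.

Loh, P.-L. and B\"uhlmann, P. (2014). High-dimensional learning of linear causal networks via inverse covariance estimation. \emph{J. Mach. Learn. Res.} 15, 3065--3105.

Ni, Y. (2026). Causal discovery beyond conditional independence: identifiability, algorithms, and statistical inference for directed acyclic and cyclic graphs. arXiv:2610.23543.

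Park, G. (2020). Identifiability of additive noise models using conditional variances. \emph{J. Mach. Learn. Res.} 21(75), 1--34.

Peters, J. and B\"uhlmann, P. (2014). Identifiability of Gaussian structural equation models with equal error variances. \emph{Biometrika} 101, 219--228.

Peters, J., Janzing, D. and Sch\"olkopf, B. (2011). Causal inference on discrete data using additive noise models. \emph{IEEE Trans. Pattern Anal. Mach. Intell.} 33, 2436--2450.

Reisach, A., Seiler, C. and Weichwald, S. (2021). Beware of the simulated DAG! Causal discovery benchmarks may be easy to game. \emph{NeurIPS} 34, 27772--27784.

Shah, U., Birmpa, P. and Morrison, R. (2026). Learning non-Gaussian SEMs with conditional risk, and why the direction of recursion matters. arXiv:2610.14246.

Smale, S. and Zhou, D.-X. (2007). Learning theory estimates via integral operators and their approximations. \emph{Constr. Approx.} 26, 153--172.

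Tsybakov, A. B. (2009). \emph{Introduction to Nonparametric Estimation}. Springer.

Wahl, J., Ninad, U. and Runge, J. (2023). Vector causal inference between two groups of variables. \emph{AAAI}; arXiv:2209.14283.

Wu, J. and Drton, M. (2023). Partial homoscedasticity in causal discovery with linear models. arXiv:2308.08959.

Yang, T.-L., Lee, K.-Y., Zhang, K. and Suzuki, J. (2024). Functional linear non-Gaussian acyclic model for causal discovery. arXiv:2401.09641.

Zhou, F., He, K., Wang, K., Xu, Y. and Ni, Y. (2023). Functional Bayesian networks for discovering causality from multivariate functional data. \emph{Biometrics} 79; arXiv:2210.12832.

\endgroup
\end{document}
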